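\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\nnf}{\texttt{NNF}}
\newcommand{\dnf}{\texttt{DNF}}
\newcommand{\Dnnf}{\texttt{DNNF}}
\newcommand{\obdd}{\texttt{OBDD}}
\newcommand{\PI}{\texttt{PI}}
\newcommand{\opt}{\textbf{OPT}}
\newcommand{\co}{\textbf{CO}}
\newcommand{\cd}{\textbf{CD}}
\newcommand{\lex}{\mathit{leximax}}
\newcommand{\mc}{\mathit{mc}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the Compilation of Constraints\\ for Monotone Optimization beyond DNF}
\author{Claude}
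\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A constraint shared by many users can be compiled once, in the hope that each user's objective function will then be easy to minimize. For non-linear objectives with an unbounded number of criteria, Le Berre, Lonca and Marquis found only one tractable case in the knowledge compilation map: monotone objectives over \dnf, where the minimal models can be inspected one by one. We ask whether any compilation, into any language, can do better than this enumeration, and we prove unconditionally that it can. For infinitely many $n$ and a fixed $\varepsilon>0$, we construct an explicit constraint over $n$ variables with at least $2^{n^\varepsilon}$ minimal models, on which every objective computed by a monotone circuit of size $n^c$ is minimized exactly in deterministic time $n^{O(c^{81})}$. For quadratic objectives with positive literals and non-negative weights, a simpler construction gives a language which is strictly more succinct than \dnf\ and supports polynomial-time optimization. We also prove converses under a non-uniform exponential time hypothesis. For general monotone objectives, enumeration cannot be beaten superpolynomially when the upward closure of the constraint has polynomial-size monotone Boolean circuits, which covers \Dnnf\ and \PI. Once negative literals or negative weights are allowed, even quadratic objectives are tractable only on constraints with $n^{O(\log n)}$ models.
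\end{abstract}

\section{Introduction}

In a configuration problem, the feasible solutions are usually known long before the preferences of the person who has to choose one. Suppose for instance that a service can be provided by package $A$, or by packages $B$ and $C$ together, so that the hard constraint is $\phi=A\vee(B\wedge C)$. One administrator charges $3$ for installing $A$ and $2$ for running $B$ along with $C$. Another one pays a licence fee as soon as $B\vee C$ holds. These preferences are not linear, but they are \emph{monotone}: installing one more package never lowers the cost. Both administrators can therefore be served by comparing the minimal models $\{A\}$ and $\{B,C\}$. In general there are exponentially many minimal models, and the purpose of an off-line compilation of $\phi$ is to avoid going through all of them on-line.

\citet{LLM} studied this approach for the languages of the knowledge compilation map \citep{DM}. Linear objectives turned out to be tractable on \Dnnf, a language in which a small formula can have exponentially many minimal models. For non-linear objectives with an unbounded number of criteria, their only positive result concerns monotone objectives over \dnf\ and its subsets, and the algorithm evaluates one candidate per term. Monotone quadratic objectives are already {\sf NP}-hard over \obdd\ and \PI. Later positive results restrict the objective, by bounding a parameter \citep{KLLM} or the structure of its hypergraph of monomials \citep{CDD}. We are not aware of any earlier constraints with superpolynomially many minimal models on which all monotone quadratic objectives, let alone all monotone circuits, can be minimized in polynomial time.

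Hardness results for a list of languages leave the underlying question open. Is enumeration all that compilation has to offer for non-linear optimization, or is a better language missing from the map? In this article, the compiled form may be any data structure of polynomial size, and the question is asked for individual sequences of constraints.

Our main contribution is a proof that enumeration can be beaten, for the most general monotone objectives considered by \citet{LLM}. We construct explicit constraints with $2^{n^\varepsilon}$ minimal models on which every monotone circuit of polynomial size is minimized exactly in polynomial time (Proposition~\ref{prop:main}). The degree of the running time depends on the degree of the size bound. The algorithm only compares values of the objective, and the gates may be arbitrary non-decreasing real functions. Thus sums, $\lex$ and ordered weighted averages of monotone criteria are all covered.

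Under a non-uniform exponential time hypothesis, we also show why no such constraints can be found in the map: their upward closures must be easy to evaluate and yet hard for monotone circuits. Such functions have been known since \citet{Razborov} and \citet{Tardos}. Our construction turns a lower bound on monotone circuits into an upper bound on the running time of an optimization algorithm. The constraints are built for this purpose and the constants are very large, so the result is about what compilation can achieve in principle.

The next section fixes the setting. We then identify the cases where no compilation improves much on enumeration. The two constructions come afterwards, first for objectives made of short terms, then for general ones. The proofs are gathered in an appendix.

\section{Formal Preliminaries}

An interpretation over $n$ variables is identified with the set $X$ of the variables it makes true. A model of $\phi$ is \emph{minimal} if none of its proper subsets is a model. The \emph{upward closure} $\phi^\uparrow$ is the Boolean function which is true at $X$ when $X$ contains a model of $\phi$. A function $f$ is \emph{monotone} if $X\subseteq X'$ implies $f(X)\le f(X')$. Logarithms are in base $2$.

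An \nnf\ formula is a circuit with $\wedge$ and $\vee$ nodes whose leaves are literals or constants. It is \emph{positive} if it has no negative literal, and it is in \Dnnf\ if the children of each $\wedge$ node have pairwise disjoint sets of variables. A \PI\ formula is the conjunction of all the prime implicates of a function. A language satisfies \co\ if consistency can be decided in polynomial time, and \cd\ if the conditioning $\phi\mid\gamma$ by a consistent term $\gamma$ can be computed in polynomial time within the language.

We follow the notation of \citet{LLM} for objectives. A \emph{weighted base} is a multiset of pairs $(\alpha_i,w_i)$, where the criterion $\alpha_i$ is an \nnf\ formula and $w_i$ is rational. The scores $w_i\,\alpha_i(X)$ are aggregated either by $\Sigma$, which adds them, or by $\lex$, which sorts them in non-increasing order and compares the resulting vectors lexicographically. The aggregated value is to be minimized over the models of the constraint. The family of all bases is $\cG$. In $\cP$ the criteria are terms, and in $\cQ$ they are terms of at most two literals. A superscript $+$ requires positive criteria, and a subscript $+$ requires non-negative weights. A language satisfies \opt\ for a family if an optimal model can be found, or inconsistency detected, in time polynomial in the sizes of the formula and of the base.

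For a base of $m$ criteria with non-negative weights, $\lex$ reduces to $\Sigma$: replacing the $r$th smallest positive weight by $(m+1)^r$ yields the same ordering of interpretations. Bases in $\cG^+_+$ define monotone objectives, so some minimal model is optimal. No minimal model can be discarded off-line, since $X$ is the only optimum when the variables in $X$ have weight $1$ and the others have weight $n+1$. Each minimal model of a \dnf\ formula is the set of positive literals of one of its terms, so a \dnf\ formula has at least as many terms as minimal models.

The following notion, in the spirit of \citet{Cadoli}, does not refer to a target language. A \emph{sequence of constraints} $(\phi_n)$ is indexed by an infinite set of integers, and $\phi_n$ is a consistent constraint over $n$ variables.

\begin{definition}[compilability]
A sequence $(\phi_n)$ is \emph{compilable} for a family $\cF$ and an aggregator if, for every constant $c$, there are Boolean circuits of size polynomial in $n$ which map each base of $\cF$ of size at most $n^c$ to an optimal model of $\phi_n$.
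\end{definition}

A sequence with polynomial-size representations in any language satisfying \opt\ is compilable. Compilability asks for less than \opt\ in that the degree of the polynomial may depend on $c$.

Our main algorithm handles objectives given by the real circuits of \citet{Pudlak} and \citet{HC}.

\begin{definition}[monotone circuit]
A \emph{monotone circuit} has variables and real constants as inputs. Each gate applies a function $\mathbb{R}^2\to\mathbb{R}$ which is non-decreasing in both arguments, and the output is a gate. We write $\mc(f)$ for the least number of gates of a monotone circuit computing $f$.
\end{definition}

The negative results use the \emph{non-uniform exponential time hypothesis} (non-uniform ETH) in the following form: for some $\delta>0$ and all sufficiently large $v$, deciding the satisfiability of 3-CNF formulae over $v$ variables requires Boolean circuits of size $2^{\delta v}$. The positive results use no hypothesis.

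\section{Intractable Cases}

We begin with the families in which a negative literal or a negative weight is available. \citet{LLM} proved hardness for the constraint $\top$. Hashing and the lemma of \citet{Sauer} and \citet{Shelah} extend it to every constraint with many models.

\begin{proposition}\label{prop:signed}
Assume non-uniform ETH, and let the aggregator be $\Sigma$ or $\lex$.
\begin{enumerate}
\item For each of $\cG$, $\cG^+$ and $\cG_+$, a sequence $(\phi_n)$ is compilable if and only if $\phi_n$ has $n^{O(1)}$ models.
\item If $(\phi_n)$ is compilable for a family containing $\cQ^+$ or $\cQ_+$, then $\phi_n$ has $n^{O(\log n)}$ models.
\end{enumerate}
\end{proposition}

The remaining non-linear families are $\cQ^+_+$, $\cP^+_+$ and $\cG^+_+$. One might expect the same statement for them, with minimal models in place of models. This would follow if a monotone objective could simulate negation. On interpretations of a fixed cardinality it can, by the pseudo-complements of \citet{Berkowitz}. On minimal models, the constraint itself supplies a pseudo-complement: a variable $x$ is false in a minimal model $X$ exactly when $\phi^\uparrow(X\setminus\{x\})=1$.

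\begin{proposition}\label{prop:barrier}
Assume non-uniform ETH, and suppose that $\phi_n^\uparrow$ has positive \nnf\ representations of polynomial size. For $\Sigma$ and for $\lex$, the sequence $(\phi_n)$ is compilable for $\cG^+_+$ if and only if $\phi_n$ has $n^{O(1)}$ minimal models. The supposition holds whenever $\phi_n$ has \Dnnf\ or \PI\ representations of polynomial size.
\end{proposition}

Hence no subset of \Dnnf\ or \PI, however it is chosen, improves superpolynomially on a list of minimal models for $\cG^+_+$. We shall see that the supposition on $\phi_n^\uparrow$ cannot be removed.

\section{Tractable Cases}

Both constructions have two kinds of terms. There are many large ones, which are words of an error-correcting code, and some smaller ones, which we call \emph{guards}. The algorithm first evaluates guards and records the best value $\tau$. A simple objective cannot give value at least $\tau$ to all these guards while giving a smaller value to many pieces of codewords. The few pieces which remain are passed to a decoder.

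\subsection{Polynomial Representations with Short Terms}

Let $s$ be a power of two, and take the points of $\F_s\times\F_s$ as variables. The constraint $\psi_{s,e}$ is true at $X$ if $X$ contains a column $\{y\}\times\F_s$, or if $X$ contains the complement of the graph of a polynomial of degree less than $e$. The columns are the guards, and the decoder is that of \citet{Sudan}.

\begin{proposition}\label{prop:short}
Let $d,e\ge1$ be integers with $8de\le s$. The constraint $\psi_{s,e}$ has $s^e+s$ minimal models. Given a base in $\cP^+_+$ whose terms have at most $d$ literals, an optimal model for $\Sigma$ or $\lex$ can be computed in time polynomial in $s$ and in the size of the base.

Consequently, some language contains \dnf, is strictly more succinct than \dnf, and satisfies \co, \cd, and \opt\ for $\cQ^+_+$ with both aggregators. It has formulae of polynomial size with $2^{\Omega(\sqrt n\log n)}$ minimal models.
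\end{proposition}

The bound on the length of the terms matters. An objective which can name the columns penalizes each of them, and only minimal models of equal cardinality remain.

\subsection{General Representations}

Any family of guards small enough to be enumerated can be named by a slightly larger objective. We therefore need guards at every scale. The guards of the high scales are too numerous to be enumerated when the objective is small, so they must be decodable in their turn. Finally, by Proposition~\ref{prop:barrier}, they must be hard to recognize with monotone circuits. We meet the three requirements with a nested encoding.

\paragraph{Two tools.}
The first tool is a folded Reed--Solomon code. Its decoding method is due to \citet{GR}; we include a proof for the parameters we need.

\begin{lemma}\label{lem:code}
Let $m$ be a power of two with $3\ell\le m$ and $m^{24}\le2^\ell$. There is a map $C_{\ell,m}$, computable in time $m^{O(1)}$, from $m$-bit messages to sequences of $m^6$ symbols. Each symbol consists of an $\ell$-bit \emph{content} and an $\ell$-bit \emph{address}, and the following properties hold.
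\begin{enumerate}
\item[(a)] Distinct messages have distinct sequences of contents.
\item[(b)] For a uniform message, any $\lfloor m/(3\ell)\rfloor$ symbols are independent and uniform.
\item[(c)] Given $L\subseteq\{0,1\}^\ell$ with $|L|\le2^{\ell/3}$, at most $m^8|L|^2$ messages have all their contents in $L$. They can be listed in deterministic time $(m+|L|)^{O(1)}$.
\end{enumerate}
\end{lemma}

The second tool is a special case of the explicit extractors of \citet{GUV}, which we use as a published result.

\begin{lemma}[Guruswami, Umans and Vadhan]\label{lem:ext}
There is a constant $c_0\ge1$ such that for all integers $a\ge2\mu\ge2$ there are $\Delta\le a^{c_0}$ and a map $E:\{0,1\}^a\times\{1,\dots,\Delta\}\to\{0,1\}^\mu$, computable in time $a^{O(1)}$, with the following property. If $u$ is uniform in a set of at least $2^{2\mu}$ strings and $z$ is uniform and independent of $u$, then $E(u,z)$ is within statistical distance $1/4$ of uniform.
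\end{lemma}

\paragraph{Parameters.}
Fix a power of two $j_0\ge\max(256,12c_0+134)$. There is one constraint for each sufficiently large power of two $\beta$. Put
\[
j_{i+1}=j_i^9,\qquad \ell_i=j_i\beta,
\]
and let $R$ be the least index with $j_R\ge2^\beta$. When a level $i<R$ is understood, we write $j=j_i$, $\ell=\ell_i$ and
\[
t=j^2,\qquad k=j^5,\qquad \kappa=2^{\lceil\beta/j\rceil}j^{16},\qquad D=(8t\ell)^6,\qquad \mu=4tk\ell.
\]
From $256\le j<2^\beta$ and $\ell_R\le2^{10\beta}$ we obtain
\begin{equation}\label{eq:par}
\ell_R^{24}\le2^{\ell_0},\qquad 8t\ell\le\ell_{i+1},\qquad 9\mu\le\ell_{i+1},\qquad D\kappa^2\le2^{94\beta}<2^\ell.
\end{equation}
In particular, Lemmas~\ref{lem:code} and~\ref{lem:ext} provide all the codes and extractors used below.

\paragraph{The constraint.}
A \emph{slot} of level $i$ is a set of variables in which a content $\sigma\in\{0,1\}^{\ell_i}$ can be written. Writing $\sigma$ selects a subset of the slot, called its \emph{block} for $\sigma$. A \emph{window} of level $i<R$ consists of $D$ groups of $\kappa^2$ slots of level $i$, all pairwise disjoint.

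We index the slots of a window by distinct elements of $\F_{2^\ell}$. A \emph{seed} is a string of $\mu$ bits, read as a polynomial of degree less than $4tk$ over this field. Its \emph{filling} writes in each slot the value of the polynomial at that slot. For a uniform seed, the contents of any $4tk$ slots are independent and uniform.

\begin{definition}[slots and blocks]
A slot of level $0$ consists of $\ell_0$ pairs of variables. Writing $\sigma$ selects one variable from each pair, according to the corresponding bit of $\sigma$.

A slot of level $i+1$ is the disjoint union of the following parts, and $\sigma\in\{0,1\}^{\ell_{i+1}}$ is written in it as indicated.
\begin{itemize}
\item For each $g\le i$, there are $\ell_{i+1}^6$ slots of level $g$. They receive the contents of $C_{\ell_g,\ell_{i+1}}(\sigma)$.
\item There are $\Delta$ windows of level $i$, where $E$ and $\Delta$ come from Lemma~\ref{lem:ext} with $a=\ell_{i+1}-\mu$. Split $\sigma$ as $(u,r)$, with $r$ of length $\mu$. Window $z$ receives the filling of the seed $E(u,z)+r$, where addition is bitwise modulo $2$.
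\end{itemize}
\end{definition}

The $n$ variables of the constraint form one slot of level $R$, whose blocks are called \emph{top blocks}. From now on, the slots and windows of level $i$ are all those occurring anywhere in this nested structure. Slots of the same level are pairwise disjoint, so each level has at most $n$ slots and at most $n$ windows.

\begin{definition}[guards and the constraint]
In a window of level $i$, each message of $8t\ell$ bits defines a \emph{guard} of level $i$, as follows. Encode the message by $C_{\ell,8t\ell}$. The first $2\log\kappa$ bits of the $y$th address select a slot in the $y$th group, and the $y$th content is written there. The guard is the union of these $D$ blocks.

The constraint $\phi_n$ is true at $X$ if $X$ contains a guard or a top block.
\end{definition}

Any given block or guard can be computed in time $n^{O(1)}$; the finite fields are constructed deterministically \citep{Shoup}. The guards leave most top blocks minimal:

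\begin{lemma}\label{lem:size}
We have $2^\beta\le\ell_R\le n\le2^{\ell_0}$. The $2^{\ell_R}$ top blocks are distinct, and at least half of them are minimal models of $\phi_n$.
\end{lemma}

\paragraph{What a small circuit cannot distinguish.}
A \emph{partial filling} of a window is a set of pairs (slot, content) in which no slot occurs twice. We evaluate an objective on a partial filling by taking the union of its blocks, all other variables being false. Guards and fillings are partial fillings.

\begin{lemma}\label{lem:spread}
In a window of level $i$, let $\cT$ be a non-empty family of partial fillings of the same size $s$, with $1\le s\le2t$. Suppose that every set $B$ is contained in at most a fraction $(\kappa2^\ell)^{-|B|}$ of them. Then the filling of a uniform seed contains no member of $\cT$ with probability at most $\kappa^{-k/2}$.
\end{lemma}

\begin{lemma}\label{lem:guard}
Let $\mc(f)\le2^{\ell_i}$, and suppose that $f\ge\tau$ on all the guards of a window of level $i$. Then the filling of that window has value less than $\tau$ for at most a fraction $2^{-2\ell_i}$ of the seeds.
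\end{lemma}

The proof uses the approximation method of \citet{Razborov}, as developed by \citet{AB} and extended to real gates by \citet{Pudlak}. Positive inputs with bounded independence come from \citet{HR}. The use of spread families follows work on robust sunflowers \citep{ALWZ,CKR}. Here the negative inputs must also be generated from short seeds, because the algorithm will enumerate contents from which the seeds are derived.

Lemma~\ref{lem:guard} bounds a proportion. The extractor converts this into a bound on a number of contents, low enough for Lemma~\ref{lem:code}(c) to apply.

\begin{lemma}\label{lem:list}
Let $i<R$ and $\mc(f)\le2^{\ell_i}$, and suppose that $f\ge\tau$ on all the guards of level $i$. Then at most $2^{\ell_{i+1}/3}$ contents have a block of value less than $\tau$ in some slot of level $i+1$.
\end{lemma}

\paragraph{The algorithm.}
\begin{enumerate}
\item For $i=0,1,\dots$ in turn, evaluate all the guards of level $i$, and let $\tau$ be the least value of a guard seen so far. Evaluate all the blocks of all the slots of level $i+1$. Let $L_{i+1}$ be the set of contents for which some such block has value less than $\tau$. Leave the loop as soon as $|L_{i+1}|\le2^{\ell_{i+1}/3}$ or $i+1=R$.
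\item For each $g$ with $i+1<g\le R$, compute the set $L_g$ of messages of $C_{\ell_{i+1},\ell_g}$ whose contents all lie in $L_{i+1}$.
\item For each $g$ with $i+1\le g<R$, list the messages of the guard code of level $g$ whose contents all lie in $L_g$. Evaluate their guards in every window of level $g$.
\item Evaluate the top blocks with contents in $L_R$. Return the best guard or top block evaluated.
\end{enumerate}

The lemmas above lead to our main result.

\begin{proposition}\label{prop:main}
There is a constant $\varepsilon>0$ such that the explicit monotone constraints $\phi_n$, defined for infinitely many $n$, have the following properties.
\begin{enumerate}
\item $\phi_n$ has at least $2^{n^\varepsilon}$ minimal models.
\item For every monotone function $f$, the algorithm returns a model of $\phi_n$ minimizing $f$. It is deterministic and accesses $f$ only by comparing values. If $\mc(f)\le n^c$ with $c\ge1$, then it runs in time $n^{O(c^{81})}$, a comparison counting as one step. The implied constant is absolute, and $c$ need not be known.
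\item $\phi_n$ can be evaluated in polynomial time, but $\mc(\phi_n)>2^{n^\varepsilon}$. Its \Dnnf\ and \PI\ representations have size $\Omega(2^{n^\varepsilon})$.
\end{enumerate}
\end{proposition}

Some dependence on the complexity of $f$ is unavoidable. Changing the value of $\phi_n$ to $0$ at a single minimal model gives a monotone objective, and in the worst case an algorithm must query all but one of the minimal models to locate it.

The result applies to weighted bases, including under user requirements. It also applies to ordered weighted averages, which take a linear combination of the sorted scores with non-negative coefficients.

\begin{proposition}\label{prop:bases}
Let $c\ge1$. Consider a consistent term $\gamma$, a base in $\cG^+_+$, and an aggregator which is $\Sigma$, $\lex$, or an ordered weighted average with non-negative rational coefficients. If the base and the aggregator have total size at most $n^c$, then an optimal model of $\phi_n\wedge\gamma$ can be found, or inconsistency detected, in time $n^{O(c^{81})}$. In particular, $(\phi_n)$ is compilable for $\cG^+_+$.
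\end{proposition}

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\small
\begin{tabular}{|l|l|l|c|}
\hline
Objectives & Constraints & Compilability & Prop.\\
\hline\hline
$\cG,\cG^+,\cG_+$ & any & iff $n^{O(1)}$ models $(*)$ & \ref{prop:signed}\\
\hline
$\cP,\cP^+,\cP_+,\cQ,\cQ^+,\cQ_+$ & any & only if $n^{O(\log n)}$ models $(*)$ & \ref{prop:signed}\\
\hline
$\cG^+_+$ & polynomial \Dnnf, \PI & iff $n^{O(1)}$ minimal models $(*)$ & \ref{prop:barrier}\\
\hline
$\cQ^+_+$ & $\psi_{s,s/16}$ & yes, with $2^{\Omega(\sqrt n\log n)}$ minimal models & \ref{prop:short}\\
\hline
$\cG^+_+,\cP^+_+$ & $\phi_n$ & yes, with $2^{n^\varepsilon}$ minimal models & \ref{prop:main}, \ref{prop:bases}\\
\hline
\end{tabular}
\caption{Compilability for non-linear objectives, with $\Sigma$ or $\lex$. The entries marked $(*)$ assume non-uniform ETH.}
\label{fig:summary}
\end{figure}

\section{Conclusion}

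We have examined whether compilation can replace enumeration in non-linear optimization when the target language is unrestricted. Figure~\ref{fig:summary} collects the answers. With negative literals or weights, non-uniform ETH leaves room for at most quasi-polynomially many models. With monotone objectives, the minimal models can number $2^{n^\varepsilon}$, even when the criteria are arbitrary positive circuits. Under the same hypothesis, this last phenomenon cannot occur within \Dnnf\ or \PI.

Three questions remain open. For $\cP^+_+$ and $\cG^+_+$, our running time is polynomial for each polynomial bound on the size of the base, and quasi-polynomial in general. We do not know whether a single polynomial, and hence \opt\ in the strict sense, can be achieved with superpolynomially many minimal models. We also do not know whether the bound $n^{O(\log n)}$ in Proposition~\ref{prop:signed} can be made polynomial. Finally, it would be useful to know whether small solutions act as guards in constraints arising from applications.

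\section*{Appendix: Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:signed}]
We first record a hashing fact. If $\mathcal A\subseteq\F_2^n$ and $|\mathcal A|\ge4^v$, then some affine map $\pi:\F_2^n\to\F_2^v$ sends $\mathcal A$ onto $\F_2^v$. Indeed, under a uniform affine map the images of distinct points are uniform and pairwise independent. By Chebyshev's inequality, a given vector is missed with probability less than $2^v/|\mathcal A|\le2^{-v}$, and a union bound concludes.

Take $v=\lfloor\frac12\log|\mathcal A|\rfloor$ and fix such a map. Given a 3-CNF formula $\chi$ over $v$ variables, we can build in time $n^{O(1)}$ an \nnf\ formula $\alpha_\chi$ for $X\mapsto\neg\chi(\pi(X))$. It is false at some member of $\mathcal A$ exactly when $\chi$ is satisfiable.

1. Polynomially many models can be stored and compared. For the converse with $\cG_+$, let $\mathcal A$ be the set of models of $\phi_n$ and use the base $\{(\alpha_\chi,1)\}$. An optimal model reveals whether $\chi$ is satisfiable. Compilability thus gives circuits of size $n^{O(1)}$ for satisfiability over $v$ variables. Non-uniform ETH yields $v=O(\log n)$, that is, $|\mathcal A|=n^{O(1)}$. This also covers $\cG$.

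For $\cG^+$, let $\mathcal A$ be the set of models of the most frequent cardinality $r$. It contains at least a fraction $1/(n+1)$ of the models. Let $T_r$ be a positive formula of polynomial size stating that at least $r$ variables are true. In $\alpha_\chi$, replace each literal $\neg x$ by $T_r\mid\neg x$. The resulting positive formula $\alpha'$ agrees with $\alpha_\chi$ on $\mathcal A$. Consider the base $\{(T_r,-1),(T_{r+1}\vee\alpha',1)\}$. For both aggregators the best conceivable scores are $-1$ and $0$, and a model attains them exactly when it lies in $\mathcal A$ and falsifies $\alpha'$. We conclude as before.

2. Let $V$ be a largest set of variables on which the models of $\phi_n$ realize all assignments. By the Sauer--Shelah lemma, there are at most $(n+1)^{|V|}$ models. Given a graph on $V$, take the pair $(x\wedge y,2)$ for each edge $xy$. For each vertex $x$, add $(x,-1)$ in the case of $\cQ^+$, and $(\neg x,1)$ in the case of $\cQ_+$. For both aggregators, an optimal model restricts on $V$ to a maximum independent set.

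By the sparsification lemma \citep{IPZ}, for every $\eta>0$, satisfiability over $v$ variables reduces in time $2^{\eta v}v^{O(1)}$ to at most $2^{\eta v}$ independent set instances with $O_\eta(v)$ vertices. Take $\eta$ to be a sufficiently small multiple of $\delta$, and $v$ a sufficiently small multiple of $|V|$. Compilability and non-uniform ETH then give $|V|=O(\log n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Polynomially many minimal models can be stored and compared. Conversely, let $\mathcal A$ be the set of minimal models, and construct $\alpha_\chi$ as in the previous proof. Replace each literal $\neg x$ by a positive representation of $\phi_n^\uparrow\mid\neg x$. We obtain a positive formula $\alpha'$ of polynomial size which agrees with $\alpha_\chi$ on $\mathcal A$. Being monotone, $\alpha'$ attains its minimum over the models at a member of $\mathcal A$. Hence the base $\{(\alpha',1)\}$ has optimum $0$ exactly when $\chi$ is satisfiable, and $|\mathcal A|=n^{O(1)}$ follows as above.

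Upward closure commutes with disjunction, and with the conjunction of formulae over disjoint variables. Moreover $(\neg x)^\uparrow\equiv\top$. Replacing the negative literals of a \Dnnf\ formula by $\top$ therefore gives its upward closure. For \PI, observe that $X$ contains no model of $\phi$ exactly when $\phi$ entails $\bigvee_{x\notin X}x$. Hence $\phi^\uparrow$ is the conjunction of the positive prime implicates of $\phi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
The $s$ columns and the $s^e$ complements of graphs are pairwise incomparable, so they are the minimal models. We may assume that the aggregator is $\Sigma$ and that no criterion is constant. Let $f$ be the objective, $B_y$ the column of $y$, and $\tau=\min_yf(B_y)$. If $\tau=0$, a column is optimal. Otherwise, put
\[
L_y=\{z: f(B_y\setminus\{(y,z)\})<\tau/2\}.
\]
Each term has at most $d$ variables, so
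\[
\sum_{z}\bigl(f(B_y)-f(B_y\setminus\{(y,z)\})\bigr)\le d\,f(B_y).
\]
Each $z\in L_y$ contributes more than $f(B_y)/2$ to this sum, whence $|L_y|<2d$.

Suppose that the complement $X$ of the graph of $P$ has value less than $\tau$. As the weights are non-negative, $\sum_yf(X\cap B_y)\le f(X)<\tau$. Thus $P(y)\in L_y$ for all $y$ except at most one. There are fewer than $2ds$ points $(y,z)$ with $z\in L_y$. Linear algebra therefore gives a non-zero polynomial $Q(Y,Z)$ vanishing on all of them, with degrees less than $s/2$ in $Y$ and less than $4d$ in $Z$. The polynomial $Q(Y,P(Y))$ has degree at most $s/2-1+(4d-1)(e-1)\le s-2$, and it has at least $s-1$ roots. It is thus zero. Fewer than $4d$ polynomials $P$ satisfy this identity, and they can be found deterministically in time $s^{O(1)}$ \citep{RR}. It remains to compare their models with the best column.

For the language, take all disjunctions of terms and of expressions $\psi_{s,s/16}\mid\gamma$, with $s\ge16$. Such an expression is stored as $\gamma$ together with a list of $s^2$ distinct variables. Conditioning is immediate, and disjuncts are optimized separately. For a consistent term, we set all unmentioned variables to false. For an expression, we minimize over $\psi_{s,s/16}$ the function
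\[
X\mapsto f(X\setminus\mathit{Vars}(\gamma))+w\,|X\cap\gamma^-|,
\]
where $\gamma^-$ is the set of variables negated in $\gamma$ and $w$ exceeds the total weight of the base. This function has a base in $\cQ^+_+$. If its optimum $X$ meets $\gamma^-$, the expression is inconsistent. Otherwise $X\setminus\mathit{Vars}(\gamma)$ is an optimal model of it. This gives \co\ and \opt. Finally, every \dnf\ representation of $\psi_{s,s/16}$ has more than $s^{s/16}$ terms.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Put $H=m^4$, $q=m^8$ and $b=\log q\le\ell/3$. Let $\xi$ generate the multiplicative group of $\F_q$; it can be found by exhaustive search. Put $r=\lceil2\ell/b\rceil$, so that $2\ell\le rb\le3\ell$.

Cut a message into pieces of $b$ bits, padding the last one with zeros. Read the pieces, by increasing degree, as the coefficients of a polynomial $P\in\F_q[Y]$ of degree less than $m$. For $0\le y<m^6$, symbol $y$ consists of the first $2\ell$ bits of
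\[
\bigl(P(\xi^{yr}),P(\xi^{yr+1}),\dots,P(\xi^{yr+r-1})\bigr),
\]
and its content is its first half. All evaluation points are distinct, since $m^6r\le m^7<q-1$.

(a) The contents include the $m^6$ values $P(\xi^{yr})$, which determine $P$.

(b) Let $s\le m/(3\ell)$. Any $s$ symbols come from $sr$ evaluations. Since $srb\le m$, the first $sr$ coefficients of $P$ are uniform and independent, even given the other coefficients. By interpolation, so are the evaluations.

(c) Assume that $L\ne\emptyset$, and let $e$ be the least integer with $H^e>|L|$. Then
\[
q^e=H^{2e}\le q|L|^2\le2^\ell.
\]
Thus $eb\le\ell$, and each content begins with $e$ field elements. By linear algebra, compute a non-zero $Q\in\F_q[Z_0,\dots,Z_{e-1}]$, of degree less than $H$ in each variable, which vanishes on these prefixes for all members of $L$. If all the contents of $P$ lie in $L$, then
\[
Q\bigl(P(Y),P(\xi Y),\dots,P(\xi^{e-1}Y)\bigr)
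\]
vanishes at the $m^6$ points $\xi^{yr}$. Its degree is less than $eHm\le m^6$, so it is zero.

A root $\zeta$ of $Y^{q-1}-\xi$ satisfies $\zeta^{q^a}=\xi^a\zeta$ for all $a$. It has $q-1$ conjugates, so $Y^{q-1}-\xi$ is irreducible over $\F_q$. In $\F_q(\zeta)$ we have $P(\xi^a\zeta)=P(\zeta)^{q^a}$. Hence $P(\zeta)$ is a root of
\[
Q\bigl(Z,Z^q,\dots,Z^{q^{e-1}}\bigr).
\]
Because $H\le q$, this univariate polynomial is non-zero and has degree less than $q^e\le m^8|L|^2$. The element $P(\zeta)$ determines $P$, as $\deg P<q-1$. In characteristic $2$, roots can be found deterministically in time polynomial in the degree and in the logarithm of the field size \citep{Berlekamp}. We compute them and keep those corresponding to messages whose contents all lie in $L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Let $n_i$ be the number of variables of a slot of level $i$. Clearly $n=n_R\ge\ell_R\ge2^\beta$, and $\sum_{g\le i}n_g\le2n_i$. At level $i$ we have $\Delta\le\ell_{i+1}^{c_0}$, $D\le\ell_{i+1}^6$ and $\kappa^2\le2^{2\beta/j_i}\ell_{i+1}^4$. Therefore
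\[
n_{i+1}\le(\Delta D\kappa^2+2\ell_{i+1}^6)\,n_i\le\ell_{i+1}^{c_0+11}\,2^{2\beta/j_i}\,n_i.
\]
Since $R\le\log\beta$ and $\log j_R<9\beta$, we have $\sum_{i=1}^R\log\ell_i\le\frac{81}{8}\beta+\log^2\beta\le12\beta$. Also $\sum_i2\beta/j_i\le\beta$, and $\log n_0\le\beta$ for large $\beta$. It follows that $\log n\le(12c_0+134)\beta\le\ell_0$.

By induction, every block occupies exactly half of its slot. By induction and Lemma~\ref{lem:code}(a), distinct contents give distinct blocks. The blocks of a slot are thus pairwise incomparable.

Write a uniform content in the slot of level $R$. Going down the nested structure, every slot receives a uniform content and every window a uniform seed. This follows from Lemma~\ref{lem:code}(b), from the shift by $r$, and from the fact that a uniform seed gives each slot a uniform content.

The top block contains a given guard of level $i$ only if $D\ge4tk$ specified slots of a window receive specified contents. This has probability at most $2^{-4tk\ell}$. There are at most $n2^{8t\ell}$ guards of level $i$, so the top block contains one of them with probability at most $2^{\ell+8t\ell-4tk\ell}\le2^{-\ell_i}$. These bounds sum to less than $1/2$. A top block containing no guard is a minimal model.
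\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
First give all the slots independent uniform contents, and colour them independently and uniformly with $k$ colours. For a colour $a$, count the members of $\cT$ which agree with the contents and whose slots all have colour $a$. Let $Z_a$ be this count multiplied by $(k2^\ell)^s/|\cT|$, so that $\E Z_a=1$.

Two members $T,T'$ are both counted with probability $0$ or $(k2^\ell)^{-|T\cup T'|}$. Grouping the sets $T'$ by their intersection $B$ with $T$ gives
\[
\E Z_a^2\le\frac1{|\cT|^2}\sum_{T,T'}(k2^\ell)^{|T\cap T'|}
\le\max_T\sum_{B\subseteq T}\Bigl(\frac k\kappa\Bigr)^{|B|}
=\Bigl(1+\frac k\kappa\Bigr)^s\le1+\frac{4tk}\kappa\le1+\kappa^{-1/2}.
\]
The last two steps use $s\le2t$ and $4tk=4j^7\le\kappa^{1/2}$.

Fix a colouring for which $\sum_a\E(Z_a-1)^2\le k\kappa^{-1/2}$, the expectations now being over the contents only. The variables $Z_a$ depend on disjoint sets of slots, so they are independent. The inequality of arithmetic and geometric means gives
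\[
\E\prod_{a=1}^k(Z_a-1)^2\le\kappa^{-k/2}.
\]
The product is a linear combination of functions each depending on at most $2sk\le4tk$ slots. It therefore has the same expectation under the filling of a uniform seed. It is non-negative, and it equals $1$ when the filling contains no member of $\cT$. The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guard}]
All functions in this proof are defined on the partial fillings of the window. Call $h$ \emph{$s$-local} if
\[
h(X)=\max\{h(A):A\subseteq X,\ |A|\le s\}\quad\text{for all }X.
\]
Such a function is monotone. Call a non-empty $T$ \emph{critical} for $h$ if $h(A)<h(T)$ for every proper subset $A$ of $T$. The critical sets of an $s$-local function have size at most $s$.

Put $p=(\kappa2^\ell)^{-1}$, and let $\Lambda$ be the number of partial fillings of size at most $2t$. By \eqref{eq:par}, $\Lambda\le(D\kappa^22^\ell+1)^{2t}\le2^{4t\ell}$. Let $W$ be the filling of a uniform seed and $G$ the guard of a uniform message.

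\emph{Approximators.} Take a circuit for $f$ with at most $2^\ell$ gates. We associate a $t$-local function $\tilde g$ with each node $g$. Variables and constants are $1$-local, and they are their own approximators. For a gate $g=\Phi(g_1,g_2)$, start from $h=\Phi(\tilde g_1,\tilde g_2)$. This function is $2t$-local, because it is monotone and takes the value $h(X)$ on the union of two sets witnessing $\tilde g_1(X)$ and $\tilde g_2(X)$.

We repeat the following step as long as, for some $r$, the family $\mathcal C$ of critical sets of $h$ of size $r$ has more than $p^{-r}$ members. Write $\mathcal C_A$ for the members of $\mathcal C$ containing $A$. Choose $A$ maximal under inclusion with $|\mathcal C_A|\ge p^{|A|}|\mathcal C|$; the empty set satisfies this inequality. Since $p^r|\mathcal C|>1$, we have $|A|<r$. Let $\theta$ be the least value of $h$ on $\mathcal C_A$. Replace $h(X)$ by $\max(h(X),\theta)$ for every $X\supseteq A$.

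A step preserves $2t$-locality, lowers no value, and introduces no value outside the initial range of $h$, which has at most $\Lambda$ elements. It strictly raises $h(A)$, since the members of $\mathcal C_A$ are critical and properly contain $A$. Hence there are at most $\Lambda^2$ steps. With the final $h$, define
\[
\tilde g(X)=\max\{h(A):A\subseteq X,\ |A|\le t\}.
\]
This function is $t$-local and at most $h$.

\emph{Errors on fillings.} In a step, the maximality of $A$ shows that $\{T\setminus A:T\in\mathcal C_A\}$ satisfies the hypothesis of Lemma~\ref{lem:spread}. Suppose that $W$ contains one of these sets $T\setminus A$. Then either $A\not\subseteq W$, or $T\subseteq W$ and $h(W)\ge\theta$ already. In both cases the step leaves $h(W)$ unchanged. So a step changes $h(W)$ with probability at most $\kappa^{-k/2}$.

Now $\kappa^{k/2}\ge2^{j^4\beta/2}=2^{jt\ell/2}\ge2^{128t\ell}$. The probability that some step at some gate changes the value at $W$ is therefore at most
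\[
2^\ell\Lambda^2\kappa^{-k/2}\le2^{\ell+8t\ell-128t\ell}\le2^{-2\ell}.
\]
Outside this event, every gate satisfies $\tilde g(W)\le\Phi(\tilde g_1(W),\tilde g_2(W))$. Induction along the circuit then gives $\tilde f(W)\le f(W)$.

\emph{Errors on guards.} By Lemma~\ref{lem:code}(b), any $2t$ symbols defining $G$ are independent and uniform. So $G$ contains a given partial filling of size $r\le2t$ with probability at most $(\kappa^22^\ell)^{-r}$. The final function $h$ of a gate has at most $p^{-r}$ critical sets of size $r$, and $G$ contains one of them with probability at most $\kappa^{-r}$.

If $\tilde g(G)<h(G)$, then a minimal subset of $G$ on which $h$ takes the value $h(G)$ is critical and has size greater than $t$. Since $\kappa^t\ge2^\ell$, the probability that this happens at some gate is at most
\[
2^\ell\sum_{r>t}\kappa^{-r}\le\frac1{\kappa-1}.
\]
Otherwise every gate satisfies $\tilde g(G)\ge\Phi(\tilde g_1(G),\tilde g_2(G))$, and so $\tilde f(G)\ge f(G)\ge\tau$.

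Similarly, $\tilde f(G)>\tilde f(\emptyset)$ requires $G$ to contain a critical set of the final function of the output gate. This has probability at most $\sum_{r\ge1}\kappa^{-r}=1/(\kappa-1)$. As $\kappa>3$, some guard avoids both events, and it witnesses that $\tilde f(\emptyset)\ge\tau$.

Thus $\tilde f\ge\tau$ everywhere. Together with the bound for fillings, this gives $f(W)\ge\tau$ with probability at least $1-2^{-2\ell}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Let $S$ be the set of seeds whose filling has value less than $\tau$ in at least one window of level $i$. By Lemmas~\ref{lem:size} and~\ref{lem:guard}, its density is at most $n2^{-2\ell_i}\le1/2$.

Suppose that $\sigma=(u,r)$ has a block of value less than $\tau$ in some slot of level $i+1$. This block contains the filling of each of its $\Delta$ windows. By monotonicity, $E(u,z)\in S+r$ for every $z$. For a fixed $r$, fewer than $2^{2\mu}$ strings $u$ have this property. Otherwise, on those strings the output of $E$ would always lie in a set of density at most $1/2$, contradicting Lemma~\ref{lem:ext}. Hence there are at most $2^{3\mu}$ such contents, and $3\mu\le\ell_{i+1}/3$ by \eqref{eq:par}.
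\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Put $\varepsilon=1/(9j_0)$. By Lemma~\ref{lem:size},
\[
n^\varepsilon\le2^{\beta/9}\le j_{R-1}\le\ell_{R-1}\le\ell_R-1.
\]

1. This follows from Lemma~\ref{lem:size} and the inequality above.

2. Let $i$ and $\tau$ have their final values from Step~1. If $i+1=R$, then all guards and top blocks have been evaluated, and Steps~2 and~3 are empty. Otherwise $|L_{i+1}|\le2^{\ell_{i+1}/3}$, so Lemma~\ref{lem:code}(c) applies in Step~2. For $g>i+1$ it gives
\[
|L_g|\le\ell_g^8\,|L_{i+1}|^2\le2^{\ell_{i+1}}\le2^{\ell_g/3}.
\]
Hence Lemma~\ref{lem:code}(c) also applies in Step~3.

We claim that for $g\ge i+1$, every block of level $g$ with value less than $\tau$ has its content in $L_g$. For $g=i+1$ this is the definition. For larger $g$, a block with content $\sigma$ includes a block of level $i+1$ for each content of $C_{\ell_{i+1},\ell_g}(\sigma)$. By monotonicity these contents all lie in $L_{i+1}$, so $\sigma\in L_g$.

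A guard of level $g\ge i+1$ with value less than $\tau$ is a union of blocks of value less than $\tau$. By the claim, it is evaluated in Step~3. Likewise, every top block of value less than $\tau$ is evaluated in Step~4. The guards of levels at most $i$ were evaluated in Step~1, and one of them has value $\tau$. Every model contains a guard or a top block, so the output is optimal for every monotone $f$.

Step~1 enumerates at most $n2^{\ell_{i+1}}$ guards and as many blocks at each level. All lists have size at most $2^{\ell_{i+1}}$, and all messages have length at most $n$. Since $2^\beta\le n$, the total time is
\[
n^{O(1)}\,2^{O(\ell_{i+1})}\le n^{O(j_{i+1})}.
\]
Suppose now that $\mc(f)\le n^c$, so that $\mc(f)\le2^{cj_0\beta}$. By Lemma~\ref{lem:list}, the loop cannot continue past an index $i'$ with $j_{i'}\ge cj_0$. Thus $i=0$ or $j_{i-1}<cj_0$. In both cases $j_{i+1}\le(cj_0)^{81}$, which proves the time bound.

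3. An interpretation $X$ satisfies $\phi_n$ exactly when the function $X'\mapsto|X'\setminus X|$ has minimum $0$ over the models. This function has a monotone circuit with at most $n$ gates, so part~2 decides the question in polynomial time.

Suppose that $\mc(\phi_n)\le2^{\ell_{R-1}}$. Apply Lemma~\ref{lem:guard} to a window of level $R-1$, with $f=\phi_n$ and $\tau=1$. It shows that more than half of the seeds have a filling which satisfies $\phi_n$. But the filling of a uniform seed is distributed as the restriction of a uniform top block to the window. By Lemma~\ref{lem:size}, with probability at least $1/2$ it is a proper subset of a minimal model, and hence not a model. This contradiction gives $\mc(\phi_n)>2^{\ell_{R-1}}\ge2^{n^\varepsilon}$.

Finally, $\phi_n=\phi_n^\uparrow$. The proof of Proposition~\ref{prop:barrier} converts a \Dnnf\ or \PI\ representation of $\phi_n$ into a positive \nnf\ representation of linear size, and this conversion uses no hypothesis.
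\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bases}]
Reduce $\lex$ to $\Sigma$ as in the preliminaries. Conjunction, disjunction, addition and multiplication by a non-negative constant are non-decreasing operations. The $m$ scores can be sorted by $O(m^2)$ $\min$ and $\max$ gates. In all cases the objective $f$ therefore satisfies $\mc(f)\le n^{O(c)}$, and it can be evaluated in time $n^{O(c)}$.

Let $\gamma^+$ and $\gamma^-$ be the sets of variables occurring positively and negatively in $\gamma$. Let $w$ be one more than the value of $f$ on the set of all variables, and put
\[
f'(X)=f(X\cup\gamma^+)+w\,|X\cap\gamma^-|.
\]
Then $\mc(f')\le n^{O(c)}$. By Proposition~\ref{prop:main}, a model $X$ of $\phi_n$ minimizing $f'$ is found in time $n^{O(c^{81})}$. If $X$ meets $\gamma^-$, then every model of $\phi_n$ does, and $\phi_n\wedge\gamma$ is inconsistent. Otherwise $X\cup\gamma^+$ is a model of $\phi_n\wedge\gamma$, because $\phi_n$ is monotone. It is optimal, since its value is $f'(X)$ and $f'=f$ on the models of $\gamma$.
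\end{proof}

\end{document}
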